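# A Matrix Cube Theorem for Polynomial Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear systems with time-varying norm-bounded perturbations made of independent full-size (non-repeated) blocks. By the Matrix Cube Theorem, one Linear Matrix Inequality finds, within a constant factor, the largest perturbation level that admits a common quadratic Lyapunov function. We prove that the same inequality is tight within the factor $D$ against all polynomial Lyapunov functions of degree $D$ (all convex ones in discrete time). This holds for every such system, whatever its dimension and number of blocks. A factor of order $\sqrt D$ does occur. We also show that for continuous time averaging on a path of $n$ nodes, with a fixed perturbation level $0<\gamma\le 1/2$ below the stability radius, the least degree of a Lyapunov polynomial is $e^{\Theta(n)}$. Finally, for full complex blocks, Positivstellensatz certificates of degree $D$ in the loop signals improve the scaling bound on $\mu$ by a factor of at most $D^{3/2}$.

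## 1 Introduction

A basic task of Robust Control is to find how large a perturbation a stable system can tolerate. We consider systems

$$\dot z(t)=\Big[A+\sum_{p=1}^k L_p^T\Delta_p(t)R_p\Big]z(t),\qquad \|\Delta_p(t)\|\le\gamma, \tag{1}$$

and their discrete time counterparts, where the left hand side is $z(t+1)$. Here $A\in\mathbf R^{m\times m}$ is stable, $L_p\in\mathbf R^{\ell_p\times m}$ and $R_p\in\mathbf R^{r_p\times m}$. The blocks $\Delta_p$ are *full-size*: they are measurable in $t$ and, apart from the norm bound, arbitrary. Blocks of size $1\times1$ are allowed, so interval matrices are covered. Repeated scalar blocks $\delta I$ are not.

Stability of (1) is usually certified by a Lyapunov function common to all perturbations. Let $\gamma_D$ be the supremum of the levels $\gamma$ for which there is such a function that is a polynomial of degree at most $D$. In discrete time we require the polynomial to be convex. Let $\widehat\gamma$ be the level certified by the scaled small-gain test, which is a single Linear Matrix Inequality (LMI). Ben-Tal, Nemirovski and Roos [3], extending [2], proved the following.

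> *For every system (1), one has $\widehat\gamma\le\gamma_2\le\frac\pi2\widehat\gamma$.*

This guarantee concerns quadratic certificates only, and these can be conservative. The standard remedy is to raise the degree [5, 12, 16]. As $D\to\infty$, the levels $\gamma_D$ tend to the true stability radius [7, 9]. The price is high: a form of degree $D$ has $\binom{m+D-1}{D}$ coefficients, and even testing a quartic candidate is NP-hard in general (see [1]). It is therefore natural to ask how much a given degree can gain over the LMI. To our knowledge, no dimension-free answer was known for any $D\ge4$.

Our main result gives such an answer.

> *For every system (1) and every even $D\ge2$, one has $\widehat\gamma\le\gamma_D\le D\,\widehat\gamma$.*

Thus, on every instance, improving the LMI margin by a factor $K$ requires degree at least $K$. This holds whether the polynomial is found by sums of squares or by any other means. Equivalently, the LMI approximates $\gamma_D$ within a factor independent of $m$, of $k$ and of the block sizes.

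The degree actually needed can be much larger. We exhibit a tridiagonal system with $n$ nodes which is stable for all $\gamma<1$, but for which $\gamma_D=O(\ln(nD)/n)$ as long as this quantity is small. Certifying a fixed fraction of its stability radius requires a degree exponential in $n$.

Section 2 contains the main theorem. Section 3 shows that the factor $D$ cannot be replaced by $o(\sqrt D)$ and compares our results with earlier ones. Section 4 treats the tridiagonal system, and Section 5 the structured singular value.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. $\|\cdot\|_2$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the maximum norm of a vector.
- Inequalities between vectors, and their absolute values, are taken entrywise. $\mathbf 1$ is the vector of ones.
- Gaussian vectors have zero mean and may be degenerate. $\mathbf E$ denotes expectation.

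## 2 Matrix Cube Theorem, Polynomial case

For $u=(u_1,\dots,u_k)$ with $u_p\in\mathbf R^{\ell_p}$, put

$$F(z,u)=Az+\sum_p L_p^Tu_p,\qquad 
\mathcal DV(z,u)=\begin{cases}\langle\nabla V(z),F(z,u)\rangle&\text{in continuous time},\\ V(F(z,u))-V(z)&\text{in discrete time}.\end{cases}$$

As $\Delta_p$ runs through the ball $\|\Delta_p\|\le\gamma$, the vector $\Delta_pR_pz$ runs through the ball of radius $\gamma\|R_pz\|$. The existence of a Lyapunov polynomial is therefore the following predicate.

> $(\mathcal I_D[\gamma])$: *There is a polynomial $V$ of degree at most $D$, convex in the discrete time case, such that for all $z\ne0$ one has $V(z)>V(0)=0$ and*
> $$\mathcal DV(z,u)<0\quad\text{whenever }\|u_p\|\le\gamma\|R_pz\|,\ p=1,\dots,k.$$

We do not require $V$ to be homogeneous or a sum of squares. The scaled small-gain test is the second predicate.

> $(\mathcal{II}[\gamma])$: *There are a quadratic form $Q$ and reals $\lambda_p\ge0$ such that*
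> $$\mathcal DQ(z,u)+\sum_p\lambda_p\big(\gamma^2\|R_pz\|^2-\|u_p\|^2\big)<0\qquad\forall (z,u)\ne0. \tag{2}$$

The quantities $\gamma_D$ and $\widehat\gamma$ are the suprema of the levels at which these predicates hold.

**Theorem 2.1** [The Polynomial Matrix Cube Theorem] *Let $A$ be stable, let $D\ge2$ be even, and let $\gamma\ge0$. Then:*

(i) *$(\mathcal{II}[\gamma])$ implies $(\mathcal I_D[\gamma])$.*

(ii) *$(\mathcal{II}[\gamma])$ is the solvability of an LMI of size $m+\sum_p\ell_p$ in $Q$ and $\lambda\ge0$.*

(iii) *If $(\mathcal{II}[\gamma])$ fails, then $(\mathcal I_D[D\gamma])$ fails.*

**Corollary 2.1** *The efficiently computable quantity $\widehat\gamma$ satisfies $\widehat\gamma\le\gamma_D\le D\widehat\gamma$.*

**Remark 2.1** In continuous time, write $Q(z)=z^TXz$ and maximize over $u$. Then (2) becomes

$$A^TX+XA+\sum_p\big[\lambda_p^{-1}XL_p^TL_pX+\lambda_p\gamma^2R_p^TR_p\big]\prec0,\qquad\lambda_p>0.$$

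This is the condition obtained from the Real Matrix Cube Theorem of [3]. For $D=2$ our constant is $2$, slightly worse than the constant $\pi/2$ proved there.

**Remark 2.2** The theorem covers complex systems with full complex blocks, $V$ being a polynomial in $\Re z$ and $\Im z$. Indeed, $\Delta_pR_pz$ still runs through a Euclidean ball, so we have a real system of twice the dimension. Averaging (2) over $(z,u)\mapsto(iz,iu)$ shows that $Q$ may be taken Hermitian.

**Remark 2.3** If $A$ and the $R_p$ depend on a linear state feedback, then maximizing $\widehat\gamma$ over the feedback reduces to LMIs [4]. By Corollary 2.1, the resulting optimal value is within the factor $D$ of the best level that any linear state feedback can certify with a Lyapunov polynomial of degree $D$.

### 2.1 Proof of Theorem 2.1

Item (ii) holds because the left hand side of (2) is a quadratic form in $(z,u)$ whose coefficients are linear in $(Q,\lambda)$.

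For (i), note that (2) gives $\mathcal DQ(z,u)<0$ for $z\ne0$ and all admissible $u$. Taking $u=0$ and using the stability of $A$, we see that $Q$ is positive definite, and hence convex.

It remains to prove (iii). As in [2, 3], we read a dual solution as the covariance of a Gaussian vector. Two facts then extend the argument to higher degrees. This vector is stationary for all polynomials at once, and a polynomial cannot concentrate too sharply where the output of a block vanishes.

#### 2.1.1 First step: duality

**Lemma 2.1** *Let $\mathcal L$ be a linear space of quadratic forms on $\mathbf R^N$, and let $c_1,\dots,c_k$ be quadratic forms. Suppose that no form $q+\sum_p\lambda_pc_p$ with $q\in\mathcal L$ and $\lambda\ge0$ is negative definite. Then there is a Gaussian vector $\xi$, not identically zero, such that $\mathbf Eq(\xi)=0$ for all $q\in\mathcal L$ and $\mathbf Ec_p(\xi)\ge0$ for all $p$.*

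**Proof.** Separate the convex cone of these forms from the open cone of negative definite forms. The separating functional is $S\mapsto\mathrm{Tr}(ZS)$ with $Z\succeq0$, $Z\ne0$, and it is nonnegative on the first cone. Take $\xi$ with covariance $Z$. ∎

**Lemma 2.2** *If $(\mathcal{II}[\gamma])$ fails, then there is a Gaussian vector $(z,u)$ such that $z\neq0$ almost surely,*

$$\mathbf E\|u_p\|^2\le\gamma^2\,\mathbf E\|R_pz\|^2,\qquad p=1,\dots,k, \tag{3}$$

*and*

$$\mathbf E\,\mathcal DV(z,u)=0\quad\text{for every polynomial }V. \tag{4}$$

**Proof.** Lemma 2.1 gives a nonzero Gaussian vector satisfying (3), and satisfying (4) for all quadratic forms. If $z$ were identically zero, then so would be $u$, by (3). Hence $z\ne0$ almost surely.

Put $F=F(z,u)$. In discrete time, (4) for quadratic forms says that $F$ and $z$ have the same covariance. They therefore have the same distribution, and (4) follows for all $V$.

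In continuous time, (4) for quadratic forms says that the matrix $\mathbf E\{zF^T\}$ is skew-symmetric. Gaussian integration by parts gives

$$\mathbf E\langle\nabla V(z),F\rangle=\sum_{i,j}\mathbf E\{\partial_i\partial_jV(z)\}\,\mathbf E\{z_jF_i\}=0,$$

because the Hessian is symmetric. ∎

#### 2.1.2 Second step: a Gaussian inequality for polynomials

**Proposition 2.1** *Let $D\ge2$ be even, let $\xi$ be a Gaussian vector, and let $u=U\xi$, $y=Y\xi$. Assume that $\mathbf E\|u\|^2\le\kappa^2\mathbf E\|y\|^2$ for some $\kappa\ge0$. Let $w=w(\xi)$ be a polynomial map of degree at most $D-1$, with values in the same space as $u$. Then*

$$|\mathbf E\langle w,u\rangle|\le D\kappa\,\mathbf E\{\|w\|\,\|y\|\}. \tag{5}$$

**Proof.** We may assume that $\xi$ is a standard Gaussian vector of dimension at least $2$. Then $\mathbf E\|u\|^2=\|U\|_2^2$ and $\mathbf E\|y\|^2=\|Y\|_2^2$.

$1^0$. Let $w,u,y$ be scalar, with $u$ and $y$ of unit variance. Choose a plane containing the coefficient vectors of $u$ and $y$. In suitable polar coordinates in this plane,

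$$y=\rho\sin\theta,\qquad u=\rho\sin(\theta+\alpha),$$

where $\alpha$ is a constant. Condition on $\rho$ and on the component of $\xi$ orthogonal to the plane. Then $\theta$ is uniform, and $w$ is a trigonometric polynomial in $\theta$ of degree at most $D-1$. In particular, $w$ is orthogonal to $\sin((D+1)\theta+\alpha)$. Hence

$$\mathbf E\{wu\}=\mathbf E\big\{w\rho\,[\sin(\theta+\alpha)-\sin((D+1)\theta+\alpha)]\big\}.$$

Since $D/2$ is an integer, the bracket is bounded in absolute value by $2|\sin(D\theta/2)|\le D|\sin\theta|$. Thus

$$|\mathbf E\{wu\}|\le D\,\mathbf E|wy|.$$

$2^0$. Let $w$ and $u$ be vectors, with $y$ still scalar and of unit variance. For an independent standard Gaussian vector $h$, one has $\langle w,u\rangle=\mathbf E_h\{\langle w,h\rangle\langle u,h\rangle\}$. For fixed $h$, the variable $\langle u,h\rangle$ has standard deviation $\|U^Th\|$. Applying $1^0$, and then the Cauchy–Schwarz inequality in $h$, we get

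$$|\mathbf E\langle w,u\rangle|\le D\,\mathbf E_\xi\big\{|y|\,\mathbf E_h\{\|U^Th\|\,|\langle w,h\rangle|\}\big\}\le D\|U\|_2\,\mathbf E\{\|w\|\,|y|\}.$$

$3^0$. In the general case we may assume $Y\ne0$, since otherwise $U=0$. We reduce to rank one by concavity, as in [3, Proposition 2.3]. After a rotation of $\xi$, one has $\|y\|^2=\|Y\|_2^2\sum_j\pi_j\xi_j^2$ with $\pi_j\ge0$ and $\sum_j\pi_j=1$. Therefore $\|y\|\ge\|Y\|_2\sum_j\pi_j|\xi_j|$. Apply $2^0$ with $\xi_j$ in the role of $y$, and average with the weights $\pi_j$. This gives

$$\|Y\|_2\,|\mathbf E\langle w,u\rangle|\le D\|U\|_2\,\mathbf E\{\|w\|\,\|y\|\}.$$

Since $\|U\|_2\le\kappa\|Y\|_2$, (5) follows. ∎

#### 2.1.3 Completing the proof of Theorem 2.1.(iii)

Assume that $(\mathcal{II}[\gamma])$ fails, while some $V$ satisfies $(\mathcal I_D[D\gamma])$. Let $(z,u)$ be given by Lemma 2.2. Put

$$w_p=L_p\nabla V(z)\ \text{ in continuous time},\qquad w_p=L_p\nabla V(F(z,u))\ \text{ in discrete time}.$$

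These are polynomial maps of $(z,u)$ of degree at most $D-1$. For every $\bar u$,

$$\mathcal DV(z,\bar u)\ge\mathcal DV(z,u)+\sum_p\langle w_p,\bar u_p-u_p\rangle. \tag{6}$$

In continuous time (6) is an equality. In discrete time it is the gradient inequality for the convex function $V$.

Choose $\bar u_p$ of norm $D\gamma\|R_pz\|$ with $\langle w_p,\bar u_p\rangle=D\gamma\|w_p\|\|R_pz\|$. The left hand side of (6) is then negative whenever $z\ne0$. So, almost surely,

$$\mathcal DV(z,u)<\sum_p\big[\langle w_p,u_p\rangle-D\gamma\|w_p\|\,\|R_pz\|\big].$$

The left hand side has mean zero by (4). The right hand side has nonpositive mean by (3) and Proposition 2.1. This is a contradiction. ∎

**Remark 2.4** The proof does not extend to repeated scalar blocks. For such a block, $\|w\|\|y\|$ in (5) would have to be replaced by $|\langle w,y\rangle|$. But for a standard Gaussian $y=\xi\in\mathbf R^2$, $u=(\xi_1,-\xi_2)$ and $w=\xi_1\xi_2(\xi_2,-\xi_1)$, one has $\langle w,y\rangle\equiv0$ while $\mathbf E\langle w,u\rangle=2$.

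## 3 The tightness factor must grow with the degree

**Proposition 3.1** *For every even $D\ge2$ there is a continuous time system (1) with $1\times1$ blocks for which $\gamma_D\ge\frac15\sqrt D\,\widehat\gamma$.*

**Proof.** Let $n=\lceil3\sqrt D\,\rceil$, so that $n\ge5$ and $3\sqrt D\le n\le4\sqrt D$. With indices taken modulo $n$, consider

$$\dot z_i=z_{i+1}-2z_i+z_{i-1}-\tfrac5Dz_i+\delta_i(t)(z_{i+1}-z_{i-1}).$$

$1^0$. Let $|\delta_i|\le1$ and $V(z)=\sum_iz_i^D$. An edge $\{i,j\}$ of the cycle contributes to $\dot V/D$ the quantity

$$az_i^{D-1}(z_j-z_i)+bz_j^{D-1}(z_i-z_j),\qquad a,b\in[0,2].$$

Label the ends so that $z_j=sz_i$ with $|s|\le1$. The contribution equals $z_i^D(1-s)(bs^{D-1}-a)$, which is at most $2z_i^D/D$. Each node belongs to two edges, so $\dot V\le4V-5V=-V$. Hence $\gamma_D\ge1$.

$2^0$. Let $\omega=2\pi/n$, $z_j=e^{\mathrm i\omega j}$, and $u=cz$ with $c=5/D+4\sin^2(\omega/2)$. Then $F(z,u)=0$ and $|z_{j+1}-z_{j-1}|=2\sin\omega$. Adding the inequalities (2) for the real and imaginary parts of $(z,u)$, we get $2\gamma\sin\omega<c$. Since $\sin\omega\ge2\omega/\pi$,

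$$\widehat\gamma\le\frac\pi4\Big(\frac5{D\omega}+\omega\Big)=\frac{5n}{8D}+\frac{\pi^2}{2n}<\frac5{\sqrt D}.\qquad∎$$

The worst ratio $\gamma_D/\widehat\gamma$ thus lies between $\sqrt D/5$ and $D$. We have not determined its exact order. Nor do we know whether convexity can be dropped from the discrete time case of Theorem 2.1.

**Theorem 2.1 and known results on polynomial Lyapunov functions.** The closest earlier result is that of [3], which is the case $D=2$.

Mason, Boscain and Chitour [7] showed that no fixed degree suffices for all stable planar switched systems. Ahmadi and Jungers [1] proved a discrete time version, and Mason, Chitour and Sigalotti [8] treated piecewise polynomial functions. These results use special families approaching the boundary of stability. Theorem 2.1 instead bounds what a given degree can achieve on every system (1).

Parrilo and Jadbabaie [13] showed that sums of squares of degree $D$ approximate the joint spectral radius within the factor $\binom{m+D/2-1}{D/2}^{1/D}$, which is bounded for $D\geq m$. That estimate concerns the decay rate. The next section shows that no comparable estimate holds for the perturbation level in (1).

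## 4 Lyapunov polynomials for averaging on a path

Let $n\ge2$ agents be placed on a path, each moving towards its neighbours with uncertain weights:

$$\dot z_i=(1+\delta_i(t))(z_{i+1}-z_i)+(1-\delta_i(t))(z_{i-1}-z_i),\qquad|\delta_i(t)|\le\gamma. \tag{7}$$

Here $1\le i\le n$, with the conventions $z_0=z_1$ and $z_{n+1}=z_n$. Equivalently, $\dot z=Az+\mathrm{Diag}\{\delta\}Rz$, where

$$(Az)_i=z_{i+1}-2z_i+z_{i-1},\qquad(Rz)_i=z_{i+1}-z_{i-1}.$$

For $\gamma\le1$ all transition matrices are stochastic, so they preserve $\mathbf 1$ and do not increase $\|\cdot\|_\infty$. On the quotient space $\mathcal E=\mathbf R^n/\mathbf R\mathbf 1$, system (7) is of the form (1), and its stability means convergence to consensus.

**Theorem 4.1** *For system (7) on $\mathcal E$, the following hold.*

(i) *The system is exponentially stable for every $\gamma\in(0,1)$.*

(ii) *If $0<\gamma\le\frac12$, every nonconstant polynomial that is nonincreasing along all trajectories has degree at least $e^{\gamma n/16}/(80n^4)$.*

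(iii) *If $0<\gamma\le\frac12$, there is a Lyapunov polynomial of every even degree $D>n\gamma^{-2}e^{5\gamma n}$.*

**Corollary 4.1** *The stability radius of (7) is at least $1$, while $\gamma_D\le16\ln(80n^4D)/n$ whenever the right hand side is less than $\frac12$. For fixed $\gamma\in(0,\frac12]$, the least degree of a Lyapunov polynomial is $e^{\Theta(n)}$.*

Olshevsky and Tsitsiklis [10] proved that a class of discrete time consensus algorithms has no common quadratic Lyapunov function. Exponential degree bounds of a different kind, for nonlinear vector fields, appear in [17].

### 4.1 Proof of Theorem 4.1.(i) and (iii)

Let $y_i=z_{i+1}-z_i$ and $\kappa=\big(\frac{1+\gamma}{1-\gamma}\big)^2$, and put $a_i=1-\kappa^{-i}$ for $0\le i\le n$. The function $N(z)=\sum_{i=1}^{n-1}a_i|y_i|$ is a norm on $\mathcal E$. With $y_0=y_n=0$, we have

$$\dot y_i=(1+\delta_{i+1})y_{i+1}-(2+\delta_i-\delta_{i+1})y_i+(1-\delta_i)y_{i-1}.$$

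Hence, almost everywhere,

$$\dot N\le\sum_{i=1}^{n-1}|y_i|\big[(1+\delta_i)(a_{i-1}-a_i)+(1-\delta_{i+1})(a_{i+1}-a_i)\big]\le-\alpha N,$$

where

$$\alpha=\kappa^{-n}(\kappa-1)\frac{2\gamma(1-\gamma)}{1+\gamma}>0.$$

This proves (i). For $\gamma\le\frac12$ we have $\kappa-1\ge4\gamma$ and $\ln\kappa\le5\gamma$, so $\alpha\ge2\gamma^2e^{-5\gamma n}$.

For (iii) we use the standard device of averaging even powers of linear forms. Let $K$ be the unit ball of the norm dual to $N$, and let $V(z)=\int_K\langle\varphi,z\rangle^Dd\varphi$. This form is positive definite. For an admissible matrix $B=A+\mathrm{Diag}\{\delta\}R$ acting on $\mathcal E$, one has $e^{tB^T}K\subset e^{-\alpha t}K$ and $-\mathrm{Tr}B\le2n$. A change of variables gives

$$V(e^{tB}z)=e^{-t\,\mathrm{Tr}B}\int_{e^{tB^T}K}\langle\varphi,z\rangle^Dd\varphi\le e^{(2n-\alpha D)t}V(z),\qquad t\geq0.$$

Since $\alpha D>2n$, $V$ is a Lyapunov polynomial. ∎

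### 4.2 Proof of Theorem 4.1.(ii)

The idea is as follows. The perturbations can move an increasing front in either direction at an exponentially small loss. So $V$ is almost constant on the segment joining two distant fronts. A polynomial of low degree must remain almost constant slightly beyond the end of this segment. There, however, the profile has an overshoot, which the perturbations can turn into a higher front.

#### 4.2.1 Preliminaries

Put

$$\beta=\gamma/4\le\tfrac18,\qquad\theta=e^{-\beta n/2},\qquad\epsilon_0=n^3\theta,\qquad\epsilon_1=6n^6\theta.$$

There is nothing to prove unless $e^{\gamma n/16}>80n^4$, so we assume this. Then $n>140$ and

$$\beta n>4\ln(80n^4)>50,\qquad2\sqrt\theta\le1/n,\qquad n\epsilon_1<10^{-3}.$$

Write $z\to z'$ if some trajectory leads from $z$ to $z'$. A piecewise smooth path is a trajectory provided that

$$|\dot z-Az|\le\gamma|Rz|. \tag{8}$$

For $n/4\le s\le3n/4$, define the *front* $f_s$ by $(f_s)_i=\tanh\beta(i-s)$. The derivative $\phi(x)=\beta/\cosh^2(\beta x)$ of its profile satisfies

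$$|\phi'|\le2\beta\phi,\qquad\phi(x)\le4\beta e^{-2\beta|x|}\le\theta\quad\text{for }|x|\ge n/4-2.$$

In particular, the ratio of two consecutive increments of $f_s$ lies in $[e^{-2\beta},e^{2\beta}]$. It follows that

$$|Af_s|_i\le\beta(Rf_s)_i,\qquad|\partial_sf_s|_i\le(Rf_s)_i\qquad(1<i<n). \tag{9}$$

For $i=1$ and $i=n$, both left hand sides are at most $\theta$.

Let $v_i=-\cos(\pi(i-\frac12)/n)$ and $d_i=\min(i,n+1-i)$. Then $Av=-\nu v$ with $\nu=4\sin^2\frac\pi{2n}\le10/n^2$, and

$$(Rv)_i=2\sin\frac\pi n\,\sin\frac{\pi(i-1/2)}n\ge\frac{4d_i}{n^2}. \tag{10}$$

Put $f=f_{3n/4}$. Let $\mathcal F$ be the set of all vectors

$$\xi=g+\epsilon v,\qquad g=(1-b)f+bf_s,$$

with $0\le b\le1$, $n/4\le s\le3n/4$ and $\epsilon_0\le\epsilon\le\epsilon_1$. For these vectors,

$$|v-\xi|_i\le20d_i/n. \tag{11}$$

Indeed, $\epsilon\le1/n$. If $d_i\ge n/8$, then $|v_i-g_i|\le2\le16d_i/n$. If $d_i<n/8$, then $v_i$ and $g_i$ have the same sign, with $1-|g_i|\le2\sqrt\theta\le1/n$ and $1-|v_i|\le\pi^2d_i^2/(2n^2)\le d_i/n$.

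Finally, put $\xi^0=f+\epsilon_0v$ and $\xi^1=f+\epsilon_1v$.

#### 4.2.2 First step: moving the fronts

**Lemma 4.1** (a) *For any $\xi,\xi'\in\mathcal F$, one has $\xi\to\rho\xi'$ for some $\rho\ge e^{-20n\epsilon_1}$.*

(b) *If $\|h\|_\infty\le\epsilon_1/n^3$, then $\xi^1+h\to e^{-\nu\epsilon_1}\xi^1$ and $\xi^1\to e^{-\nu\epsilon_1}(\xi^1+h)$.*

**Proof.** (a) Join $\xi$ to $\xi'$ within $\mathcal F$ as follows. Move $s$ to $3n/4$, where $g$ does not depend on $b$. Change $b$, move $s$ to its new value, and then move $\epsilon$. With speeds $|\dot s|\le\beta$ and $|\dot\epsilon|\le\beta\epsilon/n^2$, this can be done in time at most

$$n/\beta+n^2\beta^{-1}\ln(6n^3)\le2n^3.$$

Let $\xi(t)$ be this path. Put $z(t)=\rho(t)\xi(t)$, where $\dot\rho=-\nu\epsilon\rho$ and $\rho(0)=1$. The final value of $\rho$ is at least $e^{-20n\epsilon_1}$, and

$$\rho^{-1}(\dot z-Az)=(\dot g-Ag)+\dot\epsilon v+\nu\epsilon(v-\xi).$$

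By (9), $|\dot g-Ag|\le2\beta Rg+2\theta\mathbf 1$. By (10), (11) and $\beta n\ge50$, each of the vectors $2\theta\mathbf 1$, $|\dot\epsilon v|$ and $\nu\epsilon|v-\xi|$ is at most $\beta\epsilon Rv$. Therefore

$$\rho^{-1}|\dot z-Az|\le3\beta R\xi. \tag{12}$$

Since $\gamma=4\beta$, (8) holds.

(b) For $0\le t\le1$, take $z(t)=e^{-\nu\epsilon_1t}(\xi^1+a(t)h)$, with $a(t)=1-t$ or $a(t)=t$. Compared with the case $h=0$, the left hand side of (12) increases by at most $6\|h\|_\infty$ in each entry. The entries of $\rho^{-1}Rz$ change by at most $2\|h\|_\infty$. By (10), every entry of $\beta R\xi^1$ is at least $4\beta\epsilon_1/n^2\ge7\|h\|_\infty$. So (8) still holds. ∎

#### 4.2.3 Second step: using an overshoot

Put $f'=f_{n/4}$.

**Lemma 4.2** *Let $0\le\sigma\le\frac14$ and $\zeta=(1+\sigma)f-\sigma f'+\epsilon_0v$. Then, in $\mathcal E$, one has $\zeta\to\rho(1+\sigma)\xi^1$ for some $\rho\ge e^{-40n\epsilon_1}$.*

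**Proof.** Let $B=A+\mathrm{Diag}\{\delta\}R$, where

$$\delta_i=\gamma\ \ (i<n/2),\qquad\delta_i=-\frac{(Af)_i}{(Rf)_i}\ \ (n/2\le i<n),\qquad\delta_n=0.$$

This perturbation is admissible by (9). We have $(Bf)_i=0$ for $n/2\le i<n$. For all other $i$, $|Bf|_i\le\frac32(Rf)_i\le3\theta$. Hence

$$\|e^{tB}f-f\|_\infty\le3\theta t. \tag{13}$$

Next, let $\chi_i=e^{-2\beta(i-n/4)}$. Then $0\le\mathbf 1-f'\le2\chi$ and $\chi\le\theta^{-1}\mathbf 1$. For $i<n/2$,

$$(B\chi)_i/\chi_i\le2(\cosh2\beta-1)-8\beta\sinh2\beta\le-\beta^2.$$

At $i=1$ this holds because only a positive term is missing. For $i\ge n/2$,

$$(B\chi)_i+\beta^2\chi_i\le[2(e^{2\beta}-1)+\beta^2]\chi_i\le\chi_i\le\theta.$$

Thus $B\chi\le-\beta^2\chi+\theta\mathbf 1$, and so $e^{tB}\chi\le e^{-\beta^2t}\chi+\theta t\mathbf 1$. At time $t=n/\beta\le n^2/50$, this gives

$$\|e^{tB}(\mathbf 1-f')\|_\infty\le2\theta(1+t). \tag{14}$$

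By (13) and (14), $e^{tB}\zeta$ differs from $(1+\sigma)f-\sigma\mathbf 1$ by at most $5\theta t+\epsilon_0\le2\epsilon_0$ in the maximum norm. Therefore, in $\mathcal E$,

$$\zeta\to(1+\sigma)(\xi^0+h),\qquad\|h\|_\infty\le3\epsilon_0.$$

Now apply the time-varying perturbation from Lemma 4.1.(a) that takes $\xi^0$ to $\rho_0\xi^1$, where $\rho_0\ge e^{-20n\epsilon_1}\ge\frac12$. Its transition matrix is stochastic. It therefore takes $\xi^0+h$ to $\rho_0(\xi^1+h')$ with $\|h'\|_\infty\le6\epsilon_0=\epsilon_1/n^3$. Lemma 4.1.(b) removes $h'$ at the cost of the factor $e^{-\nu\epsilon_1}\ge e^{-20n\epsilon_1}$. ∎

#### 4.2.4 Completing the proof of Theorem 4.1.(ii)

Let $V$ be a polynomial on $\mathcal E$ of degree $D\ge1$ that is nonincreasing along trajectories. Its leading form $\lim_{r\to\infty}r^{-D}V(rz)$ has the same property, so we may assume that $V$ is a nonzero form. Since trajectories tend to $0$, we have $V\ge0$.

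If $V(\xi^1)=0$, then by Lemma 4.1.(b) the form $V$ vanishes on an open set, which is impossible. We may therefore normalize so that $V(\xi^1)=1$.

Put $\tau=20n\epsilon_1D$. We claim that

$$D\tau\ge1/48. \tag{16}$$

This is clear if $\tau>1$, so let $\tau\le1$. By Lemma 4.1.(a), $e^{-\tau}\le V\le e^\tau$ on $\mathcal F$. Hence the polynomial

$$P(b)=V\big((1-b)f+bf'+\epsilon_0v\big)-1$$

has degree at most $D$ and satisfies $|P|\le2\tau$ on $[0,1]$.

We use Chebyshev's inequality [14]: a polynomial of degree at most $D$ bounded by $1$ in absolute value on $[0,1]$ is bounded at $-\sigma<0$ by $\cosh(D\operatorname{arcosh}(1+2\sigma))$. This bound is at most $\cosh(2D\sqrt\sigma)$. With $\sigma=1/(4D^2)$ we obtain $P(-\sigma)\le4\tau$, that is, $V(\zeta)\le1+4\tau\le e^{4\tau}$.

On the other hand, Lemma 4.2 gives $V(\zeta)\ge(1+\sigma)^De^{-2\tau}$. Therefore

$$6\tau\ge D\ln(1+\sigma)\ge\frac1{8D},$$

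which is (16). Since $D\tau=120n^7\theta D^2$ and $\theta=e^{-\gamma n/8}$, we conclude that

$$D\ge\frac{e^{\gamma n/16}}{\sqrt{5760}\,n^{7/2}}\ge\frac{e^{\gamma n/16}}{80n^4}.\qquad∎$$

## 5 Polynomial bounds on the structured singular value

In [3] it is asked whether upper bounds on the complex structured singular value can be built systematically. The bound constructed there turns out to equal the usual scaling bound. We now show that a much larger family of systematic bounds stays within a dimension-free factor of it.

Let $M\in\mathbf C^{m\times m}$, and partition $x\in\mathbf C^m$ into blocks $x_1,\dots,x_k$, corresponding to full complex perturbation blocks. Put

$$c_p^\gamma(x)=\gamma^2\|(Mx)_p\|^2-\|x_p\|^2.$$

Then $\mu(M)<1/\gamma$ if and only if no $x\ne0$ satisfies $c_p^\gamma(x)\ge0$ for all $p$ (see [11]). The scaling bound $\widehat\mu(M)$ is the infimum of the values $1/\gamma$ for which some nonnegative combination of the forms $c_p^\gamma$ is negative definite.

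A *certificate of degree $D$* at level $\gamma$ is a family of nonnegative polynomials $s_J$ in $\Re x,\Im x$. It is indexed by the sets $J\subset\{1,\dots,k\}$ with $|J|\le D/2$, and satisfies $\deg s_J\le D-2|J|$ and

$$\sum_Js_J(x)\prod_{p\in J}c_p^\gamma(x)<0\qquad\forall x\ne0. \tag{17}$$

Let $\mu_D(M)$ be the infimum of the values $1/\gamma$ for which such a certificate exists. Bounds of this type, with sums of squares as multipliers, were proposed by Parrilo [6].

**Proposition 5.1** *For full complex blocks and every even $D\ge2$,*

$$\mu(M)\le\mu_D(M)\le\widehat\mu(M)\le D^{3/2}\mu_D(M).$$

*If only sets with $|J|\le1$ are used in (17), the factor $D^{3/2}$ can be replaced by $D$.*

**Proof.** The first two inequalities follow from the definitions. For the third, we may assume $\widehat\mu(M)>0$. Put $\kappa=1/\widehat\mu(M)$.

No nonnegative combination of the forms $c_p^\kappa$ is negative definite, since it would remain so after a slight increase of $\kappa$. Identify $\mathbf C^m$ with $\mathbf R^{2m}$. Lemma 2.1 gives a nonzero Gaussian vector $x$ such that, with $y=Mx$,

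$$\mathbf E\|x_p\|^2\le\kappa^2\mathbf E\|y_p\|^2\quad\text{for all }p.$$

Let $s\ge0$ be a polynomial of degree at most $D-2$. Proposition 2.1 with $w=sx_p$ gives $\mathbf E\{s\|x_p\|^2\}\le D\kappa\,\mathbf E\{s\|x_p\|\|y_p\|\}$. By the Cauchy–Schwarz inequality,

$$\mathbf E\{s\|x_p\|^2\}\le t\,\mathbf E\{s\gamma^2\|y_p\|^2\},\qquad t=(D\kappa/\gamma)^2.$$

Expand the product in (17), and apply this estimate successively to each factor $\|x_p\|^2$. We get

$$\mathbf E\Big\{s_J\prod_{p\in J}c_p^\gamma\Big\}\ge\big[2-(1+t)^{|J|}\big]\,\mathbf E\Big\{s_J\prod_{p\in J}\gamma^2\|y_p\|^2\Big\}.$$

If $\gamma\ge D^{3/2}\kappa$, then $t\le1/D$ and $(1+t)^{|J|}\le e^{1/2}<2$. If $|J|\le1$, the bracket is nonnegative as soon as $\gamma\ge D\kappa$. In either case the left hand side of (17) has nonnegative mean, so no certificate exists at level $\gamma$. ∎

Treil [15] proved that the ratio $\widehat\mu/\mu$ is unbounded. By Proposition 5.1, so is the ratio $\mu_D/\mu$, for every fixed $D$.
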